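# The average case setting for inverse problems: the price of solution-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear inverse problem with a random solution and deterministic noise of known level has two natural errors, since the supremum over the noise may be taken outside or inside the expectation. We compare the corresponding minimal errors. Let the solution be a random series in a Hilbert space, with not necessarily orthogonal terms and i.i.d. standardized coefficients of Fisher information $I$. For noise bounded in a Hilbert norm, the supremum of the squared ratio over all such problems lies between $I$ and $I+\pi^2$. Thus the two errors are equivalent for all these problems exactly when $I$ is finite, and then linear methods are optimal up to a constant. For uniform coefficients the Hölder rates can differ. For arbitrary closed symmetric convex noise sets, and Gaussian or Besov priors in dimension $n$, the ratio is $O(\sqrt{\log n})$. Gaussian priors attain this order.

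*Key words and phrases.* Inverse problems, average case setting, Fisher information, adversarial noise.

## 1. Introduction

We consider the reconstruction of $x$ from data

$$y^\delta=Ax+\delta\xi, \tag{1}$$

where $A$ is a bounded linear operator. Each of $x$ and $\xi$ may be modelled as deterministic or as random. Bauer and Mathé [3] analyze parameter choice in the four resulting settings at once. They point out that the *average case setting*, with random $x$ and deterministic $\xi$, had been left aside, and that it has two candidate error criteria [3, Remark 2]:

$$\sup_\xi\,\mathbb E\|x-R(y^\delta)\|^2\qquad\text{and}\qquad \mathbb E\,\sup_\xi\|x-R(y^\delta)\|^2 .$$

We call these the *weak* and the *strong* criterion. The framework of [3] covers the weak one, in which the noise is fixed before the solution is drawn. However, deterministic noise is often meant to describe modelling, rounding or discretization errors. These depend on the solution, and so they call for the strong criterion.

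The question is whether such dependence makes an inverse problem harder, when the best possible method is used in either case. For the classical noise model $\|\xi\|\le1$ the answer is given by a single number. Let $x=\sum\zeta_k\varphi_k$, with i.i.d. standardized coefficients of law $p$. Let $G(p)$ be the supremum of the ratio of the two minimal errors over all operators, square summable systems $(\varphi_k)$ and noise levels. We prove, for every such $p$, that

$$I(p)\le G(p)^2\le I(p)+\pi^2,$$

where $I(p)\in[1,\infty]$ is the Fisher information. No relation between the prior and the operator is assumed.

The setting is fixed in Section 2, and this result is proved in Section 3. In Section 4 we draw consequences for convergence rates and discuss previous work. In particular, we exhibit a compact operator and a uniform prior with weak error $O(\delta^{1/3})$ and strong error at least of order $\delta^{1/4}$. Section 5 treats all closed symmetric convex noise sets, for a class of log-concave priors that includes Gaussian and Besov priors. There a factor $\sqrt{\log n}$ appears in dimension $n$, and we show that it cannot be removed for Gaussian priors.

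## 2. Setting and error criteria

### 2.1. The model

The spaces $\mathcal X,\mathcal Y$ are real separable Hilbert spaces, and $A:\mathcal X\to\mathcal Y$ is bounded. The solution has law $P$, with $\mathbb E\|x\|^2<\infty$. The noise belongs to a nonempty closed symmetric convex set $\mathcal N\subset\mathcal Y$. A *method* is any Borel map $R:\mathcal Y\to\mathcal X$. It may depend on $A,P,\mathcal N$ and $\delta$. We write $|\cdot|$ for Euclidean norms and $|\cdot|_1$ for $\ell_1$-norms.

### 2.2. The two errors

With $\Delta_R(x):=\sup_{\xi\in\mathcal N}\|x-R(Ax+\delta\xi)\|$, the minimal errors are

$$e_{\rm w}(\delta):=\inf_R\sup_{\xi\in\mathcal N}\big(\mathbb E\|x-R(Ax+\delta\xi)\|^2\big)^{1/2},\qquad e_{\rm s}(\delta):=\inf_R\big(\mathbb E\Delta_R(x)^2\big)^{1/2}.$$

Clearly $e_{\rm w}\le e_{\rm s}$.

**Remark 1.** The set $\{\Delta_R>t\}$ is the projection of a Borel subset of $\mathcal X\times\mathcal N$. It is therefore analytic, and hence universally measurable. So the strong error is well defined.

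If $A(x-x')\in2\delta\mathcal N$, then $A(x+x')/2$ is admissible data for both $x$ and $x'$. Thus

$$\|x-x'\|\le\Delta_R(x)+\Delta_R(x')\quad\text{whenever } A(x-x')\in2\delta\mathcal N. \tag{2}$$

To find such pairs we use Poincaré inequalities. Suppose that a probability on $\mathbb R^n$ satisfies $\operatorname{Var}f\le C_P\mathbb E|\nabla f|^2$. Applying this to $f=\operatorname{dist}(\cdot,E)$ gives

$$\operatorname{dist}(E,E')\le\sqrt{C_P}/\varepsilon\quad\text{if } \mathbb P(E),\mathbb P(E')\ge\varepsilon. \tag{3}$$

For a product measure, $C_P$ may be taken to be the largest of the constants of its factors.

## 3. Main result

### 3.1. Assumptions

In this section, and in §4.1, we work under the following assumptions.

**Assumption 3.1** (classical noise). The set $\mathcal N$ is the unit ball of $\mathcal Y$.

**Assumption 3.2** (series prior). We have $x=\sum_k\zeta_k\varphi_k$, where $\varphi_k\in\mathcal X$ and $\sum\|\varphi_k\|^2<\infty$. The $\zeta_k$ are i.i.d. with a law $p$ of mean $0$ and variance $1$.

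Following Huber [12, Chapter 4], the *Fisher information* $I(p)$ is the least $I\le\infty$ such that

$$(\mathbb E\psi'(\zeta))^2\le I\,\mathbb E\psi(\zeta)^2\quad\text{for all }\psi\in C_c^\infty(\mathbb R).$$

It equals $\int p'^2/p$ if $p$ has an absolutely continuous density, and it is infinite otherwise. Its value is $1$ for the Gaussian law, $2$ for the Laplace law, and $\infty$ for the uniform law.

For bounded linear $L:\mathcal Y\to\mathcal X$ we put $b(L)^2:=\sum_k\|\varphi_k-LA\varphi_k\|^2$, and

$$e_{\rm lin}(\delta):=\inf_L\big(b(L)+\delta\|L\|\big).$$

Since $\Delta_L(x)\le\|x-LAx\|+\delta\|L\|$, we have $e_{\rm s}\le e_{\rm lin}$.

### 3.2. Statement and proof of the main result

We begin with a form of the van Trees inequality, cf. [11, 22].

**Lemma 3.1.** *Let $\theta\in\mathbb R^m$ have independent coordinates with finite variance and Fisher information $1$. Let $B,C$ be linear maps from $\mathbb R^m$ into Hilbert spaces. For every Borel map $R$,*

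$$\mathbb E\|C\theta-R(B\theta)\|^2\ge\|C-CB^\dagger B\|_{HS}^2 .$$

*Proof.* By the Riesz theorem there are $S_i=S_i(\theta_i)$ with $\mathbb ES_i^2=1$ and $\mathbb E\psi'(\theta_i)=\mathbb E\psi(\theta_i)S_i$. By truncation, this identity extends to smooth $\psi$ with bounded derivative. In particular $\mathbb ES_i=0$, so the $S_i$ are orthonormal.

Let $(v_j)$ be an orthonormal basis of $\ker B$. Then $\mathbb E[C\theta\langle S,v_j\rangle]=Cv_j$. Also $\mathbb E[f(B\theta)\langle S,v_j\rangle]=0$ for smooth compactly supported $f$ on the range of $B$, and by density for all square integrable $f$. We may assume that $R(B\theta)$ is square integrable. Bessel's inequality then bounds the left side from below by $\sum_j\|Cv_j\|^2$, which is the right side. □

**Lemma 3.2.** *If $I=I(p)<\infty$, then $e_{\rm lin}(\delta)\le\sqrt{I+\pi^2}\,e_{\rm w}(\delta)$.*

*Proof.* Let $\mathcal X_d=\operatorname{span}(\varphi_1,\dots,\varphi_d)$ and $\mathcal Y_d=A\mathcal X_d$. Define $b_d$ like $b$, with the sum restricted to $k\le d$.

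Let $Q\ge0$ be an operator on $\mathcal Y_d$ with $\operatorname{tr}Q\le1$ and eigenpairs $(q_i,v_i)$. Take $\eta_i$ independent of each other and of $x$, with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. The noise $\xi=\sum\sqrt{q_i}\,\eta_iv_i$ lies in $\mathcal N$, so the corresponding Bayes risk is at most $e_{\rm w}^2$.

Revealing $(\zeta_k)_{k>d}$ does not increase this risk. Lemma 3.1, applied to the vector with coordinates $\sqrt I\zeta_k$, $k\le d$, and $\pi\eta_i$, therefore gives

$$e_{\rm w}^2\ge\inf_{L:\mathcal Y_d\to\mathcal X_d}\Big(\frac{b_d(L)^2}{I}+\frac{\delta^2}{\pi^2}\operatorname{tr}(LQL^*)\Big).$$

The bracket is convex in $L$ and affine in $Q$, and $Q$ ranges over a compact convex set. Moreover, $\max_Q\operatorname{tr}(LQL^*)=\|L\|^2$. By the minimax theorem there is $L_d$ with

$$\frac{b_d(L_d)^2}{I}+\frac{\delta^2\|L_d\|^2}{\pi^2}\le e_{\rm w}^2 .$$

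The Cauchy–Schwarz inequality yields $b_d(L_d)+\delta\|L_d\|\le\sqrt{I+\pi^2}\,e_{\rm w}$. Extend $L_d$ by zero on $\mathcal Y_d^\perp$. The norms $\|L_d\|$ are bounded, so $b(L_d)-b_d(L_d)\to0$ as $d\to\infty$. □

The converse rests on the following contrast. Perturb $n$ independent coefficients by a vector of bounded length. If the perturbation is fixed, its normalized sum can be estimated with mean square error about $1/I$. If it may depend on the coefficients, then concentration of measure allows it to erase nearly all information about their normalized sum.

**Lemma 3.3.** *Let $0<I'<I(p)$ and $0<\beta<1$. There is a finite-dimensional problem obeying Assumptions 3.1 and 3.2, with $A$ invertible and $\mathbb E\|x\|^2\le4$, for which*

$$e_{\rm w}(1)\le 1/\sqrt{I'}\qquad\text{and}\qquad e_{\rm s}(1)\ge1-\beta .$$

*Proof.* Choose $\psi\in C_c^\infty$ with $(\mathbb E\psi'(\zeta))^2>I'\,\mathbb E\psi(\zeta)^2$. Let $s_i=\zeta_i+\sigma g_i$ with independent standard Gaussian $g_i$. For small $\sigma\in(0,1]$ the same inequality holds for $s_1$. Fix such a $\sigma$ and normalize $\psi$ so that

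$$\mathbb E\psi'(s_1)=1,\qquad \mathbb E\psi(s_1)^2<1/I'. \tag{4}$$

Put $\ell(s)=n^{-1/2}\sum_{i\le n}s_i$. Let $\mathcal X=\mathbb R^n$ with the norm $\|s\|^2=\ell(s)^2+n^{-2}|s|^2$, and let $A$ be the identity onto Euclidean $\mathbb R^n$. We first use the law of $s=(s_1,\dots,s_n)$ as prior. Its Gaussian part is removed in the last step.

*Step 1: the strong error.* We find a noise level $r$, independent of $n$, with $e_{\rm s}(r)^2\ge1-\beta$.

Let $\mathcal G$ be generated by the variables $\zeta_i\mathbf 1_{|\zeta_i|>B}$, and let $v=\operatorname{Var}(\ell(s)\mid\mathcal G)$. Fix $B$ so large that

$$\mathbb Ev\ge\mathbb P(|\zeta|\le B)\operatorname{Var}\big(\zeta\,\big|\,|\zeta|\le B\big)\ge1-\beta/2 .$$

We now argue conditionally on $\mathcal G$. The $s_i$ are independent. Each has the law $N(0,\sigma^2)$ convolved with a law supported in an interval of length $2B$. Such a convolution satisfies a Poincaré inequality with $C_P=\sigma^2\exp(4B^2/\sigma^2)$, see [2]. Also, the centered variable $W=\ell(s)-\mathbb E\ell(s)$ obeys $(\mathbb EW^4)^{1/2}\le C_B:=\sqrt3(2B+2)^2$.

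Choose $\varepsilon\in(0,1/8]$ with $2\sqrt{2\varepsilon}\,C_B\le\beta/2$, and put $r=\sqrt{C_P}/\varepsilon$. Let $\Delta=\Delta_R$ at level $r$ be almost surely finite. Choose $c$ with

$$\mathbb P(\ell-\Delta>c)\le\varepsilon\le\mathbb P(\ell-\Delta\ge c).$$

By (2), no point of $\{\ell-\Delta\ge c\}$ is within Euclidean distance $2r$ of a point of $\{\ell+\Delta<c\}$. By (3), the latter set has probability less than $\varepsilon$. Hence $\Delta\ge|\ell-c|$ outside an event of probability at most $2\varepsilon$. Writing $\ell-c=W-c'$ and using the Cauchy–Schwarz inequality, we get

$$\mathbb E\Delta^2\ge v+c'^2-2\sqrt{2\varepsilon}\,(C_B+c'^2)\ge v-\beta/2 .$$

Averaging over $\mathcal G$ proves the claim.

*Step 2: the weak error.* Let $y=s+z$, with fixed $|z|\le r+1$, and put

$$\hat\ell(y)=\ell(y)-n^{-1/2}\sum_i\big(\psi(y_i)-\mathbb E\psi(s_1)\big).$$

By Taylor's formula,

$$\ell(s)-\hat\ell(y)=\frac1{\sqrt n}\sum_i\big(\psi(s_i)-\mathbb E\psi(s_1)\big)+\frac1{\sqrt n}\sum_i\big(\psi'(s_i)-1\big)z_i+\rho,$$

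where $|\rho|\le\|\psi''\|_\infty(r+1)^2/(2\sqrt n)$. By (4), the second sum has independent centered terms, so its contribution in $L^2$ is $O(n^{-1/2})$, uniformly in $z$. The first term has variance $\operatorname{Var}\psi(s_1)<1/I'$.

The Lipschitz method $R_0(y)=\hat\ell(y)\,n^{-1/2}(1,\dots,1)$ satisfies

$$\mathbb E\|s-R_0(y)\|^2\le(1+n^{-2})\,\mathbb E\big(\ell(s)-\hat\ell(y)\big)^2+2/n .$$

Fix $n$ so large that its weak error at level $r+1$ is less than $1/\sqrt{I'}$.

*Step 3: return to the law $p$.* Replace each $g_i$ by $m^{-1/2}\sum_{j\le m}\zeta_{ij}$, with new independent coefficients of law $p$. The resulting vector $s^{(m)}$ obeys Assumption 3.2, and $\mathbb E\|s^{(m)}\|^2\le4$. By the central limit theorem and the equality of second moments, there are couplings with $\mathbb E|s-s^{(m)}|^2\to0$. Since $R_0$ is Lipschitz, Step 2 remains valid for large $m$.

Let $R$ be any method, and let $R_T$ be $R$ followed by the metric projection onto the ball of radius $T$ in $\mathcal X$. We indicate the noise level by a superscript. On the event $\{|s-s^{(m)}|\le1,\ \|s\|\le T\}$ we have

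$$\Delta^{r}_{R_T}(s)\le\|s-s^{(m)}\|+\Delta^{r+1}_R(s^{(m)}).$$

Everywhere we have $\Delta^r_{R_T}(s)\le\|s\|+T$. Take $L^2$-norms and the infimum over $R$, and let first $m\to\infty$ and then $T\to\infty$. By Step 1, the minimal strong errors for $s^{(m)}$ at level $r+1$ have lower limit at least $\sqrt{1-\beta}>1-\beta$. It remains to fix a large $m$ and divide $A$ by $r+1$. □

**Theorem 1.** *Let $p$ be any law with mean $0$ and variance $1$. Let $G(p)\le\infty$ be the least constant such that $e_{\rm s}(\delta)\le G(p)\,e_{\rm w}(\delta)$ for all $\delta>0$ and all problems obeying Assumptions 3.1 and 3.2 with this law. Then*

$$I(p)\le G(p)^2\le I(p)+\pi^2 .$$

*The same bounds hold for the least constant that compares $e_{\rm lin}$ with $e_{\rm w}$.*

*Proof.* Recall that $e_{\rm s}\le e_{\rm lin}$. Lemma 3.2 gives both upper bounds. Lemma 3.3, with $I'\to I(p)$ and $\beta\to0$, gives both lower bounds. □

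## 4. Discussion and relation to previous work

### 4.1. Convergence rates

The dichotomy in Theorem 1 is visible for a single operator as $\delta\to0$.

**Corollary 1.** *Under Assumptions 3.1 and 3.2, the relation $e_{\rm s}(\delta)=O(e_{\rm w}(\delta))$ as $\delta\to0$ holds for every compact injective $A$ and every system $(\varphi_k)$ if and only if $I(p)<\infty$.*

*Proof.* Only the case $I(p)=\infty$ needs an argument. Lemma 3.3 provides independent problems $(A_l,x_l)$ with $e_{\rm w}(1)\le1/l$ and $e_{\rm s}(1)\ge1/2$. Put

$$\rho_l=1/l!,\qquad x=\bigoplus_l\rho_lx_l,\qquad A=\bigoplus_l(\delta_l/\rho_l)A_l .$$

Choose $\delta_l\downarrow0$ successively, so that the $l$-th block of $A$ has norm at most $1/l$, and so that exact inversion of the earlier blocks at level $\delta_l$ has error at most $\rho_l/l$. Then $A$ is compact and injective.

Estimating the later blocks by zero gives $e_{\rm w}(\delta_l)=O(\rho_l/l)$. Conditioning on all blocks but the $l$-th gives $e_{\rm s}(\delta_l)\ge\rho_l/2$. □

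**Example 1** (diagonal model). Let $Au_k=t_kv_k$ be a singular value decomposition, and $\varphi_k=\gamma_ku_k$. If $\|L\|\le\lambda$, then $\|u_k-LAu_k\|\ge(1-\lambda t_k)_+$. Equality holds for $Lv_k=\min(\lambda,1/t_k)u_k$. Hence, if $I(p)<\infty$, both minimal errors are of the order

$$\inf_{\lambda\ge0}\Big[\Big(\sum_k\gamma_k^2(1-\lambda t_k)_+^2\Big)^{1/2}+\delta\lambda\Big].$$

For $t_k=k^{-\mu}$ and $\gamma_k=k^{-\nu}$, with $\mu>0$ and $\nu>1/2$, this is of order $\delta^{(\nu-1/2)/(\nu-1/2+\mu)}$. The same exponent occurs for the residual principle in [3, Corollary 4].

For uniform coefficients, the choice of criterion can change the exponent, even for orthogonal expansions.

**Proposition 1.** *Under Assumption 3.1 there are a compact injective operator and a series prior, with orthogonal $\varphi_k$ and uniform coefficients, such that for small $\delta$*

$$e_{\rm w}(\delta)\le C\delta^{1/3}\qquad\text{and}\qquad e_{\rm s}(\delta)\ge c\,\delta^{1/4}.$$

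*Proof.* Let $\zeta_0$ and the coordinates of $\zeta\in\mathbb R^n$ be independent and uniform on $[-1,1]$. With $\ell$ as above, define on Euclidean $\mathbb R^{1+n}$

$$x=(\zeta_0,\ n^{-1/2}\zeta),\qquad A_nx=(\zeta_0-\ell(\zeta),\ n^{-1/2}\zeta).$$

Then $A_n$ is invertible and $\|A_n\|\le1+\sqrt n$.

At noise level $t\le1$ we observe $\zeta+z$ with $|z|_1\le tn$. Let $\hat\zeta_i\in[-1,1)$ be $\zeta_i+z_i$ reduced modulo $2$. For fixed $z$, the errors $\hat\zeta_i-\zeta_i$ are independent and centered, with variance at most $2|z_i|$. So $\ell(\hat\zeta)$ estimates $\ell(\zeta)$ with mean square error at most $2t$. Add $\ell(\hat\zeta)$ to the first component of the data and keep the others. Together with the zero method for $t>1$, this shows that $e_{\rm w}(t)\le4\min(1,\sqrt t)$.

There is $a>0$ with $\mathbb P(\ell(\zeta)\in[1/8,1/2])\ge a$ for all $n$. Put $r=2\sqrt{C_P}/a$, where $C_P$ is the Poincaré constant of $[-1,1]$. We claim that $\mathbb P(\Delta_R\ge1/8)>a/20$ at level $r/\sqrt n$, for every $R$.

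Otherwise, the set of $\zeta$ with $\mathbb P(\Delta_R\ge1/8\mid\zeta)\le1/10$ has probability at least $1-a/2$. By (3) it contains $\zeta,\zeta'$ with $|\zeta-\zeta'|\le2r$ and $d:=\ell(\zeta)-\ell(\zeta')\in[1/4,1]$. There is then $\zeta_0\in[0,1]$ such that $\Delta_R<1/8$ for both coefficient vectors $(\zeta_0,\zeta)$ and $(\zeta_0-d,\zeta')$. This contradicts (2). Hence $e_{\rm s}(r/\sqrt n)$ is bounded below by an absolute constant.

Finally, take the direct sum over $n=4^l$, multiplying the $l$-th solution by $2^{-l}$ and the $l$-th operator by $4^{-l}$. The resulting operator is compact, and block $l$ has effective noise level $8^l\delta$. Thus

$$e_{\rm w}(\delta)^2\le16\sum_l4^{-l}\min(1,8^l\delta)\le C\delta^{2/3}.$$

The first block with $16^l\delta\ge r$ gives $e_{\rm s}(\delta)\ge c\,\delta^{1/4}$. □

### 4.2. Relation to previous work

The two criteria are set side by side in [3, Remark 2], without a bound in the converse direction. The strong one is the *average-worst* setting of Plaskota [21], who studies Gaussian measures and noise bounded in a Hilbert norm. It is also the risk used in adversarial training. Krainovic, Soltanolkotabi and Heckel [16] analyze it for linear estimators and Gaussian subspace models.

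Put $K=\{z:Az\in\delta\mathcal N\}$. Recovering $x$ from $x+z$ is the same as recovering $z\in K$, so the weak error is closely tied to a minimax risk in which $x$ plays the role of the noise. For Gaussian $P$, the near optimality of linear methods is therefore in the line of Pinsker [20], Donoho, Liu and MacGibbon [10], and Juditsky and Nemirovski [13]. Lemma 3.2 combines their duality argument with the van Trees inequality and the $\cos^2$ prior, cf. [4]. The main new point in Theorem 1 is the matching lower bound for every law $p$. It holds for all methods under the strong criterion, and not only for linear ones.

For general convex sets and Gaussian shifts, Neykov [19] determines the minimax rate by local entropy when the loss is the Euclidean norm of the observations. Polyhedral estimates are shown to be nearly optimal for spectratopes and certain diagonal problems in [14]. Section 5 uses the usual local entropy lower bound, and a separation argument with hyperbolic cosines that is due, for Gaussian measures, to Dadush, Garg, Lovett and Nikolov [9].

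Adaptive and oblivious corruption of i.i.d. samples is compared in [5, 8]. Those results concern sample sizes in a different model.

## 5. General noise sets

We now drop Assumption 3.1. Thus $\mathcal N$ may, for instance, describe impulsive noise through an $L^1$-bound.

### 5.1. Framework

Let $\Lambda(h)=\log\mathbb E\exp\langle h,x\rangle$ and $\Lambda^*(z)=\sup_h(\langle h,z\rangle-\Lambda(h))$. Denote the law of $x+z$ by $P_z$.

**Assumption 5.1.** The prior $P$ is symmetric and log-concave, and there is $\kappa\ge1$ such that the Kullback–Leibler divergence obeys

$$\mathrm{KL}(P_z\|P)\le\Lambda^*(\kappa z),\qquad z\in\mathcal X .$$

**Example 2** (Gaussian and Besov priors). Centered Gaussian priors satisfy this with $\kappa=1$. Besov priors [17] have orthogonal $\varphi_k$ and coefficient density proportional to $\exp(-c|t|^q)$, where $1\le q<\infty$. In one coordinate, both the divergence and $\Lambda^*$ are of order $t^2$ for $|t|\le1$ and $|t|^q$ for $|t|\ge1$. Both are additive over coordinates, and $\Lambda^*(\kappa z)\ge\kappa\Lambda^*(z)$. So the assumption holds with $\kappa=\kappa(q)$.

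### 5.2. Analysis

Let Assumption 5.1 hold, and fix $\eta>16\kappa\,e_{\rm w}(\delta)$. With $K$ as in §4.2, put $K_k=\{z\in K:\Lambda^*(z)\le k\}$.

**Lemma 5.1.** *For each integer $k\ge1$, the set $K_k$ is covered by $4^k$ balls of radius $\eta$. Moreover, $\|z\|\le4\eta\max(1,\Lambda^*(z))$ for $z\in K$.*

*Proof.* If there is no such cover, then $K_k$ contains $4^k+1$ points at mutual distances greater than $\eta$. Divide them by $4\kappa$. The resulting $z_i$ lie in $K$ and satisfy $\mathrm{KL}(P_{z_i}\|P)\le k/4$.

By Fano's inequality, a uniformly chosen index $i$ can be recovered from $x+z_i$ with probability at most $(k/4+\log2)/(k\log4)\le3/4$. A method $R$ gives the estimator $x+z_i-R(A(x+z_i))$ of $z_i$, whose error equals that of $R$. This error is thus at least $\eta/(8\kappa)$ with probability at least $1/4$. It follows that $e_{\rm w}\ge\eta/(16\kappa)$, a contradiction.

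If $z\in K_1$, then four balls of radius $\eta$ cover the segment $[-z,z]$, so $\|z\|\le4\eta$. The last claim follows from convexity of $\Lambda^*$ and $\Lambda^*(0)=0$. □

**Lemma 5.2.** *Let $M_0$ be compact, symmetric and convex, with $P(M_0)\ge0.9$. Suppose that $K'=K\cap M_0$ is covered by at most $\exp(H)$ balls of radius $10\eta$. Then*

$$e_{\rm s}(\delta)\le C\eta\sqrt{\log(2+H)}$$

*with an absolute constant $C$.*

*Proof.* Put $m=\lceil\log_2(2+H)\rceil$ and $r=(23+\sqrt m)\eta$.

*Step 1.* We show that $\mathbb E\|z\|<r$ for every random element $z$ of $K'$ with

$$\mathbb E\exp(6\langle h,z\rangle)\le\exp(2+\Lambda(h)),\qquad h\in\mathcal X. \tag{5}$$

For an event $E$ of positive probability, Jensen's inequality and (5) give $\Lambda^*(6\,\mathbb E[z|E])\le2+\log(1/\mathbb P(E))$. Hence every finitely valued variable $T$, with Shannon entropy $\mathsf H(T)$, satisfies

$$\mathbb E\Lambda^*(\mathbb E[z|T])\le(2+\mathsf H(T))/6. \tag{6}$$

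Let $T_0$ be the index of the first ball of the given cover that contains $z$. Given $T_j$, put $z_j=\mathbb E[z|T_j]\in K'$ and $k=\max(1,\lceil\Lambda^*(z_j)\rceil)$. Let $T_{j+1}$ consist of $k$ and the index of the first ball that contains $z_j$ in a fixed cover of $K_k$ from Lemma 5.1.

Give weight $8^{-k}$ to each label with first entry $k$. These weights sum to at most one. So, by (6),

$$\mathsf H(T_{j+1})\le(\log8)\,\mathbb Ek\le3\big(1+\mathbb E\Lambda^*(z_j)\big)\le4+\mathsf H(T_j)/2 .$$

Thus $\mathsf H(T_m)\le9$ and $\mathbb E\Lambda^*(z_m)\le2$. Lemma 5.1 gives $\mathbb E\|z_m\|\le12\eta$.

The center $c_j$ of the ball named by $T_{j+1}$ is a function of $T_{j+1}$, and hence of $T_j$. By orthogonality,

$$\mathbb E\|z-z_{j+1}\|^2\le\mathbb E\|z-c_j\|^2\le\mathbb E\|z-z_j\|^2+\eta^2 .$$

Therefore $\mathbb E\|z-z_m\|^2\le(100+m)\eta^2$, and $\mathbb E\|z\|<r$ follows.

*Step 2.* For $h$ with $\Lambda(h)<\infty$, let $\Phi_h(x)=\exp(-\Lambda(h))\cosh\langle h,x\rangle$. These functions are even and convex, and have $P$-mean one.

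We claim that some finite convex combination $\Phi$ of them satisfies $\Phi(6z)>\exp(2)$ on the compact set $S=\{z\in K':\|z\|\ge r\}$. If not, the Hahn–Banach theorem in $C(S)$ gives a probability on $S$ under which every $\Phi_h(6z)$ has mean at most $\exp(2)$. Its symmetrization obeys (5), contrary to Step 1.

The set $M=M_0\cap\{\Phi\le\exp(2)\}$ is compact, symmetric and convex. Markov's inequality gives $P(M)\ge3/4$. If $z\in K\cap M$, then $z/6\in K'\setminus S$. In terms of the gauge $\|\cdot\|_M$ we obtain the stability estimate

$$\|z\|\le6r\max(1,\|z\|_M),\qquad z\in K. \tag{7}$$

*Step 3.* Define the method by the convex minimization

$$R(y)\in\operatorname{argmin}\{\|x'\|_M:\ y-Ax'\in\delta\mathcal N\}, \tag{8}$$

with $R(y)=0$ if the infimum is infinite. The gauge has compact sublevel sets, so a Borel selection of minimizers exists [7].

For data (1) with $\|x\|_M<\infty$, the element $(x-R(y^\delta))/2$ belongs to $K$ and has gauge at most $\|x\|_M$. By (7), $\Delta_R(x)\le12r\max(1,\|x\|_M)$. Borell's lemma [6] for log-concave measures gives $P(\|x\|_M>t)\le3^{-(t+1)/2}$ for $t\ge1$. Integration completes the proof. □

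**Theorem 2.** *Let $P$ obey Assumption 5.1. Let $A$ be any bounded operator, and $\mathcal N$ any closed symmetric convex noise set.*

*(a) If $\dim\mathcal X=n$, then $e_{\rm s}(\delta)\le C\kappa\sqrt{\log(n+1)}\;e_{\rm w}(\delta)$, with an absolute constant $C$.*

*(b) If the eigenvalues of the covariance of $P$ are $O(k^{-1-a})$ for some $a>0$, then*

$$e_{\rm s}(\delta)\le C(P)\,e_{\rm w}(\delta)\sqrt{\log\big(2+1/e_{\rm w}(\delta)\big)},$$

*where the right side is read as zero if $e_{\rm w}(\delta)=0$.*

*Proof.* (a) We may replace $\mathcal X$ by the linear span of the support of $P$. Then $Z=\{\Lambda^*\le n\}$ is a symmetric convex body. For $h$ in its polar, convexity gives $n\langle h,z\rangle\le\max(n,\Lambda^*(z))$ for all $z$, and hence $\Lambda(nh)\le n$.

The polar has a $1/2$-net, in its own gauge, of at most $5^n$ points, and $\|x\|_Z\le2\max\langle h,x\rangle$ over this net. Therefore

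$$P(x\notin10Z)\le5^n\exp(n-5n)\le0.1 .$$

Since $K\cap10Z\subset10K_n$, Lemma 5.2 applies with $M_0=10Z$ and $H=n\log4$. Now let $\eta\downarrow16\kappa e_{\rm w}$.

(b) Let $\mathcal X_j$ be spanned by the first $2^j$ eigenvectors of the covariance. Put

$$M_0=\{x:\ \|x\|\le B,\ \ \operatorname{dist}(x,\mathcal X_j)\le B2^{-aj/4}\text{ for all }j\ge0\}.$$

This set is compact, and $P(M_0)\ge0.9$ for large $B$ by Chebyshev's inequality. Choose the least $j$ with $B2^{-aj/4}\le\eta$. A volume estimate in $\mathcal X_j$ allows $H=2^j\log(1+2B/\eta)$. Thus $\log(2+H)\le C(P)\log(2+1/\eta)$, and we conclude as before. □

### 5.3. Sharpness

**Theorem 3.** *There is $c>0$ such that, for infinitely many $n$, there are an invertible operator on $\mathbb R^n$, a centered Gaussian prior and a compact symmetric convex noise set with*

$$e_{\rm w}(1)\le7\qquad\text{and}\qquad e_{\rm s}(1)\ge c\sqrt{\log n}.$$

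The noise will encode a path in a tree. If it is fixed in advance, its energy at deep levels reveals the earlier nodes of the path. If it may depend on the solution, it can follow a path without changing the law of the data.

*Proof.* *Step 1: construction.* By Hoeffding's inequality for random signs, $\mathbb R^m$ contains $\lfloor\exp k\rfloor$ unit vectors $\alpha_i$ with pairwise inner products at most $\theta$ in modulus, provided that $m\ge4k/\theta^2$. We call $\theta$ their coherence. Such vectors obey

$$\Big|\,\big|\textstyle\sum c_i\alpha_i\big|^2-|c|^2\Big|\le\theta|c|_1^2. \tag{9}$$

Fix $J\ge3$ and put $k_j=2^{22(J+j)}$. Take a rooted tree in which each node of level $j-1$ has $2^{k_j}$ children, for $1\le j\le J$. Let $V_j$ be level $j$, and $V=V_1\cup\dots\cup V_J$. Levels $1,\dots,j$ together have at most $\exp(k_j)$ nodes. Write $v(d)$ for the ancestor $d$ levels above $v$. Choose unit vectors

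- $\alpha_v\in\mathbb R^{m_0}$, $v\in V$, of coherence $4^{-J}$, where $m_0=4\cdot16^Jk_J$;
- for each $1\le d<j$, $\chi_{v,d}\in\mathbb R^{m_{j,d}}$, $v\in V_j$, of coherence $4^{-d}$, where $m_{j,d}=4\cdot16^dk_j$.

Let $\mathcal Y_{j,0}=\mathbb R^{m_0}$ and $\mathcal Y_{j,d}=\mathbb R^{m_0}\otimes\mathbb R^{m_{j,d}}$. Put $\mathcal Y_j=\bigoplus_{0\le d<j}\mathcal Y_{j,d}$ and $\mathcal X=\mathcal Y=\bigoplus_j\mathcal Y_j$. The dimension $n$ of this space satisfies $\log n\le CJ$.

The operator $A$ multiplies $\mathcal Y_{j,0}$ by $\sqrt{k_j}$, and all other summands by $\sqrt n$. The solution is $x=A^{-1}g$, with $g$ standard Gaussian. For $v\in V_j$ put

$$a_v=\sqrt{k_j}\,\Big(\alpha_v,\ \big(2^{-d}\alpha_{v(d)}\otimes\chi_{v,d}\big)_{1\le d<j}\Big)\in\mathcal Y_j,\qquad |a_v|^2\le\tfrac43k_j .$$

For $c\in\mathbb R^V$, let $c^j$ be its restriction to $V_j$. The set $\mathcal N$ consists of all $\sum_vc_va_v$ with $c=f+w$, where

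- $f_v$ is the sum of $\lambda_l$ over the leaves $l$ in the subtree of $v$, for some $\lambda$ with $|\lambda|_1\le1$;
- $|w^j|_1\le1$ and $|w^j|\le2^{-J}$ for every $j$.

This set is compact, symmetric and convex, and always $|c^j|_1\le2$.

*Step 2: detection of fixed noise.* Fix $c=f+w$. For $u\in V_i$ and $j=i+d\le J$, let $f^{u,d}$ be the restriction of $f^j$ to the subtree of $u$. For $d\ge1$, contract the $\mathcal Y_{j,d}$-component of the data with $\alpha_u$. The result $y_{u,d}$ is a standard Gaussian vector in $\mathbb R^{m_{j,d}}$ shifted by $2^{-d}\sqrt{k_j}\,s_{u,d}$, where

$$s_{u,d}=\sum_{v\in V_j}c_v\langle\alpha_u,\alpha_{v(d)}\rangle\chi_{v,d},\qquad|s_{u,d}|\le2 .$$

The terms with $v(d)\ne u$ have total norm at most $2\cdot4^{-J}\le2^{-d}$. By (9), the norm of the remaining sum differs from the Euclidean norm of its coefficients by at most $2\cdot2^{-d}$. Removing $w$ from these coefficients changes their norm by at most $2^{-d}$. Hence

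$$\big|\,|s_{u,d}|-|f^{u,d}|\,\big|\le4\cdot2^{-d}.$$

Define $\hat s_{u,d}\ge0$ by $\hat s_{u,d}^{\,2}=4^dk_j^{-1}(|y_{u,d}|^2-m_{j,d})_+$. A chi-square variable with $m$ degrees of freedom deviates from $m$ by more than $2\sqrt{mt}+2t$ with probability at most $2\exp(-t)$, see [18]. Use this with $t=2k_i$, together with the Gaussian tail bound for the cross term. Except with probability $4\exp(-2k_i)$ we get

$$\big|\hat s_{u,d}^{\,2}-|s_{u,d}|^2\big|\le5\cdot4^dk_j^{-1}\sqrt{2m_{j,d}k_i}\le15\cdot2^{-7d}\le4^{-d}.$$

So there is an event $\Omega$, of probability at least $1-4J^2\exp(-k_1)$, on which

$$\big|\hat s_{u,d}-|f^{u,d}|\,\big|\le5\cdot2^{-d}\quad\text{for all }u\text{ and }d\ge1. \tag{10}$$

*Mark* $u$ if $\hat s_{u,d}>6\cdot2^{-d}$ for some $d\ge1$. On $\Omega$, a marked node has $|f^{u,d}|>2^{-d}$ for some $d$. Since $\sum_{u\in V_i}|f^{u,d}|\le1$, each level then has at most $2^J$ marked nodes.

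On $\Omega$, an unmarked node has $|f^{u,d}|\le11\cdot2^{-d}$ for all $d\ge0$. Let $U$ consist of the unmarked nodes with no unmarked proper ancestor in $V$. Their subtrees are disjoint and contain all unmarked nodes. Let $\mu_u$ be the sum of $|\lambda_l|$ over the subtree of $u$. Then $|f^{u,d}|\le\mu_u$, and so

$$\sum_{v\text{ unmarked}}f_v^2\le\sum_{u\in U}\sum_{d\ge0}11\cdot2^{-d}\mu_u\le22. \tag{11}$$

*Step 3: the weak error.* Let $\Pi_j$ be the orthogonal projection onto the span of the $\alpha_u$ with $u\in V_j$ marked. If more than $2^J$ nodes of $V_j$ are marked, put $\Pi_j=0$. Estimate $x_{j,0}$ by $k_j^{-1/2}(\mathrm{Id}-\Pi_j)y_{j,0}$, and all other components by zero. The latter contribute at most $1$ to the mean square error. The error in $\mathcal Y_{j,0}$ is the orthogonal sum

$$k_j^{-1/2}\Pi_jg_{j,0}-(\mathrm{Id}-\Pi_j)\sum_{v\in V_j}c_v\alpha_v .$$

The marks are independent of the $g_{j,0}$, so the first terms contribute at most $J2^J/k_1\le1$. On $\Omega$, by (9) and (11), the second terms contribute at most $44+6J4^{-J}\le45$. Their contribution from $\Omega^c$ is at most $4J\,\mathbb P(\Omega^c)\le1$. Hence $e_{\rm w}(1)\le7$.

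*Step 4: the strong error.* Choose a uniformly random path $v_0,v_1,\dots,v_J$ from the root, independently of $g$. We undo its effect on the law of the data by a transport flow, in the spirit of [15].

Fix $j$, and condition on $(g_i,v_i)_{i<j}$, where $g_i$ is the $\mathcal Y_i$-component of $g$. For $0\le t\le1/2$ let $\rho_t$ be the density of $g_j+ta_{v_j}$. Let $q_t(y)$ be the posterior distribution of $v_j$ given $g_j+ta_{v_j}=y$, and put $b_t(y)=\sum_vq_t(y)_va_v$. This field is smooth, bounded and uniformly Lipschitz, and $\partial_t\rho_t+\operatorname{div}(\rho_tb_t)=0$. Its flow therefore carries $\rho_0$ to $\rho_t$, see [1, §8.1].

Solve $\dot y_t=b_t(y_t)$ backwards from $y_{1/2}=g_j+a_{v_j}/2$. Then $y_t$ has density $\rho_t$. In particular, $g_j':=y_0$ is standard Gaussian, and

$$g_j'=g_j+\tfrac12a_{v_j}-\sum_{v\in V_j}w_va_v,\qquad w^j:=\int_0^{1/2}q_t(y_t)\,dt,\qquad|w^j|_1=\tfrac12 .$$

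Let $D_v$ be the density of $N(ta_v,\mathrm{Id})$ with respect to $N(0,\mathrm{Id})$. Its second moment under the latter law is $\exp(t^2|a_v|^2)\le\exp(k_j/3)$. With $v$ running over the children of $v_{j-1}$, we get

$$\mathbb E|q_t(y_t)|^2\le\mathbb E\max_vq_t(y_t)_v=2^{-k_j}\,\mathbb E\max_vD_v(g_j)\le\big(2^{-k_j}\exp(k_j/3)\big)^{1/2}\le\exp(-k_j/6).$$

Consequently $\mathbb E|w^j|^2\le\exp(-k_j/6)$.

Do this for every $j$. The vectors $g_i'$, $i<j$, are functions of the conditioning variables at step $j$. Hence $g'=(g_j')_j$ is standard Gaussian, and $x'=A^{-1}g'$ has law $P$.

By Markov's inequality, with probability at least $1/2$ we have $|w^j|\le2^{-J}$ for all $j$. On this event $A(x'-x)\in\mathcal N$, and by (9),

$$\|x'-x\|^2\ge\sum_{j=1}^J\Big|\tfrac12\alpha_{v_j}-\sum_{v\in V_j}w_v\alpha_v\Big|^2\ge\frac J{16}.$$

Now (2) gives $2\,\mathbb E\Delta_R(x)\ge\sqrt J/8$ for every method $R$. Thus $e_{\rm s}(1)\ge\sqrt J/16\ge c\sqrt{\log n}$. □

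## Conclusion

For series priors and classical noise, the Fisher information of the coefficients decides whether dependence of the noise on the solution can matter. It gives the largest squared loss up to an additive constant $\pi^2$. For Gaussian priors in dimension $n$ and general symmetric convex noise sets, the largest loss is of order $\sqrt{\log n}$, and the upper bound extends to Besov priors.

The noise level is known throughout. The lower bound in Theorem 1 uses non-orthogonal expansions, while Proposition 1 gives an orthogonal example for the uniform law. The penalty in (8) comes from a separation argument, and we do not claim that it can be computed efficiently.
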